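\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Best Convergence Rate of Sinkhorn\\ Under Monotone Regularization Scheduling}
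\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2022, Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} showed that doubling the regularization parameter $\eta$ lets \textsc{Sinkhorn} solve the $n\times n$ assignment problem to accuracy $\eps$ in $\widetilde O(n^2\log(1/\eps))$ iterations. We determine how far a better schedule can improve this rate, and how it degrades when a third marginal with $k$ atoms is added. For every fixed $k\ge1$ and $\eps\le 1/n$, we construct an $n\times n\times k$ instance with uniform marginals and costs of size $\eps^{-O(k)}$ on which cyclic \textsc{Sinkhorn}, started from zero potentials and keeping them when $\eta$ changes, needs $\Omega(n^{2k}\log(1/\eps))$ iterations to certify accuracy $\eps$. This holds for every nondecreasing schedule, even one chosen with full knowledge of the instance. Doubling matches the bound up to a factor $O(\log n)$. Thus the rate of \cite{CCLPR22} for assignment, which is the case $k=1$, is nearly optimal among these schedules, and each further atom costs a factor of about $n^2$. For three marginals of size $n$, we obtain a $2^{\Omega(n)}$ lower bound for every nondecreasing schedule and every order of the scaling operations.
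\end{abstract}

\section{Introduction}

The \emph{three-marginal optimal transport} problem asks for the cheapest way to send supplies to demands when every shipment has one of $k$ \emph{colors} and the total amount of each color is prescribed. It is the linear program
\begin{equation}\label{eq:OT}
OPT=\min\Big\{\ip{\mQ}{\mX}:\ \mX\in\R_+^{n\times n\times k},\ \sum_{j,h}\mX_{ijh}=r_i,\ \sum_{i,h}\mX_{ijh}=c_j,\ \sum_{i,j}\mX_{ijh}=q_h\Big\},
\end{equation}
where $\vr,\vc,\vq$ are positive integral vectors with a common sum $N$. The case $k=1$ is ordinary optimal transport (OT), and each further color adds one side constraint. A \emph{unit instance} has $\vr=\vc=\vone$ and $\vq=(n/k)\vone$. The dual program maximizes $D=\ip{\vr}{\alpha}+\ip{\vc}{\beta}+\ip{\vq}{\gamma}$ subject to $\alpha_i+\beta_j+\gamma_h\le\mQ_{ijh}$.

The \textsc{Sinkhorn} algorithm \cite{Sin64,Cut13,BCC15} keeps potentials $\alpha,\beta,\gamma$, a regularization parameter $\eta>0$, and the array
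\[
\mX_{ijh}=\exp\big(\eta(\alpha_i+\beta_j+\gamma_h-\mQ_{ijh})\big).
\]
A \emph{row scaling} changes $\alpha$ so that the first marginal of $\mX$ becomes $\vr$. Column and color scalings do the same with $\beta$ and $\gamma$. A \emph{sweep} is a row scaling, a column scaling and a color scaling, in this order and with the same $\eta$. For fixed $\eta$, the standard guarantees for an $\eps$-optimal solution are polynomial in $\|\mQ\|_\infty/\eps$ \cite{ANR17,LHCJ22,AB20}.

In 2022, Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} obtained a logarithmic dependence for $k=1$. Their algorithm \textsc{ExpSinkhorn} doubles $\eta$, and keeps the potentials, whenever the marginals are correct to within half a unit. On unit instances it takes $O(n^2\log n\,\log(n\|\mQ\|_\infty/\eps))$ iterations. The proof uses integrality, through Hall's theorem, to show that half a unit of error is harmless. The same schedule has since been applied to transport with a constant number of side constraints \cite{TRS24}, where Hall's theorem is not available.

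This raises two questions. Can a more careful schedule reduce the cost of about $n^2$ iterations per bit of accuracy? And what does a bit cost when side constraints are present?

\subsection{Our Results}

We show that the best nondecreasing schedule pays $n^{2k}$ sweeps per bit in the worst case, up to a logarithmic factor. Table~\ref{tab} summarizes the bounds.

A \emph{run} starts from zero potentials and any $\eta>0$. It performs scaling operations and increases of $\eta$, and an increase leaves the potentials unchanged. A \emph{schedule} is a sequence $0<\eta_1\le\eta_2\le\cdots$, and it defines the run whose $t$-th sweep uses $\eta_t$. Schedules may depend arbitrarily on the instance, so they include all adaptive rules for raising $\eta$ between sweeps.

We say that $\beta$ \emph{certifies accuracy $\eps$} if some dual feasible triple $(\alpha',\beta,\gamma')$ has value at least $OPT-\eps$. This is a weak requirement, since $\alpha'$ and $\gamma'$ may be recomputed for free. \textsc{ExpSinkhorn} meets it when it stops.

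\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Colors & Sweeps with doubling & Sweeps with any schedule\\ \hline
$k=1$ & $O(n^2\log n\log(1/\eps))$, \cite{CCLPR22} & $\Omega(n^2\log(1/\eps))$, Theorem~\ref{thm:lower}\\ \hline
fixed $k$ & $O(n^{2k}\log n\log(1/\eps))$, Theorem~\ref{thm:upper} & $\Omega(n^{2k}\log(1/\eps))$, Theorem~\ref{thm:lower}\\ \hline
$k=n$ & $2^{O(n)}$, Theorem~\ref{thm:upper} & $2^{\Omega(n)}$, Theorem~\ref{thm:exp}\\ \hline
\end{tabular}
\caption{Worst-case cost of certifying accuracy $\eps$ on unit instances. The first two rows have $\eps\le1/n$ and $\|\mQ\|_\infty\le\eps^{-O(k)}$. The last has $\eps=1$ and $\|\mQ\|_\infty\le2^{O(n)}$.}
\label{tab}
\end{table}

\begin{theorem}[Lower bound for every schedule]\label{thm:lower}
For every $k\ge1$ there is $c_k>0$ with the following property. Let $n$ be a sufficiently large multiple of $2k$, and let $0<\eps\le1/n$. There is a unit instance of \eqref{eq:OT} with $\|\mQ\|_\infty\le2\eps^{-(2k+6)}$ such that, for every nondecreasing schedule and after every operation of the first $\lfloor c_kn^{2k}\log(1/\eps)\rfloor$ sweeps,
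\begin{enumerate}
\item[(a)] $\beta$ does not certify accuracy $\eps$, and
\item[(b)] $\|\mX-\mY\|_1>1/4$ for every feasible $\mY$ of cost at most $OPT+\eps$.
\end{enumerate}
\end{theorem}

Part (a) is tight up to a factor $O(\log n)$. Put $\kappa=(3n/(k-1))^{k-1}$, with $\kappa=1$ if $k=1$.

\begin{theorem}[Upper bound for doubling]\label{thm:upper}
Let $n\ge2$, $k\le n$ and $0<\eps\le\|\mQ\|_\infty$. For positive integral marginals with sum $N$, Algorithm~\ref{alg} stops after
\[
O\big(N^2\kappa^2\log n\,\log(N\|\mQ\|_\infty/\eps)\big)
\]
sweeps. At that point $\beta$ certifies accuracy $\eps$, there is a feasible $\mY\le2\mX$, and every such $\mY$ has cost at most $OPT+\eps$.
\end{theorem}

On unit instances with $k$ fixed, $N^2\kappa^2=O(n^{2k})$. Extracting $\mY$ is a linear feasibility problem (a maximum flow when $k=1$), and its cost is not counted. When $k$ grows with $n$, scheduling no longer gives a polynomial algorithm.

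\begin{theorem}[Many colors, any order of operations]\label{thm:exp}
Suppose that $2k$ divides $n$ and that $\ell=\lfloor n/(10k)\rfloor$ is at least an absolute constant $\ell_0$. There is a unit instance with costs in $\{-1,0,1,5\ell^k\}$ on which every run needs more than $\ell^{2k}/(n\log n)$ scaling operations to certify accuracy $1$. Moreover, for infinitely many $n$ there is an $n\times n\times n$ instance with all-ones marginals and $O(n)$-bit integer costs on which every run needs $2^{\Omega(n)}$ operations to do so.
\end{theorem}

The hard instance is a chain of $k$ cycles, each of length $\Theta(\ell)$. Each cycle acts as a lever that multiplies a difference of potentials by $\ell$ and divides the corresponding imbalance of mass by $\ell$. The potentials on the last cycle must therefore travel a distance $\ell^k$, driven by marginal errors of size $\ell^{-k}$. This makes the first bit of accuracy expensive. The main work is to show that later bits are just as expensive, since a schedule could try to create large errors and use them to jump ahead. We prove that any such jump is paid for by the duality gap, which is too small to cover the remaining distance.

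The lower bounds do not cover schedules that decrease $\eta$, other warm starts, momentum, or Newton steps. They concern the iterates of \textsc{Sinkhorn}; the linear program \eqref{eq:OT} itself is solvable in polynomial time.

\subsection{Related Work}

\paragraph{Regularization Scheduling}
Schmitzer \cite{Sch19} studied the stability of the potentials under a change of $\eta$. Chizat \cite{Chi24} characterized the convergent concave schedules for the variant that keeps the scaling vectors in place of the potentials. For the potential-preserving variant, Lipinski and Buze \cite{LB26} proved that the dual values converge to $OPT$ if $\eta_t\to\infty$ and $\sum_t1/\eta_t=\infty$. For each schedule with a finite sum, they gave a $2\times2$ instance on which the iterates converge to an infeasible plan. Their instance depends on the schedule, whereas in Theorem~\ref{thm:lower} one instance defeats all schedules. Our proof of Theorem~\ref{thm:upper} follows the argument of \cite{CCLPR22}, with Hall's theorem replaced by a bound on subdeterminants. Related condition numbers govern the first-order method for linear programs in \cite{CHTV23}.

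\paragraph{Lower Bounds for Scaling}
He \cite{He25,He26} proved iteration lower bounds for scaling a fixed matrix, including $\Omega(n/\eps)$ for $\ell_1$ error $\eps$. Bounds of this kind concern one value of $\eta$ and do not rule out a speedup from scheduling. Franks and Reichenbach \cite{FR21} showed that $n\times n\times n$ array scaling can have exponentially large diameter and, building on a construction of Kravtsov, exponentially small margin. The idea that three marginals can force exponentially large potentials comes from that work, and Theorem~\ref{thm:exp} is in its spirit. Their results concern a fixed array, and give neither a bound for schedules nor the exponent for fixed $k$.

\subsection{Notation}
Logarithms are natural, and norms of arrays are entrywise. We write $\err(\mX)$ for the sum of the $\ell_1$ errors of the three marginals of $\mX$. Let $\phi(z)=e^z-1-z$. For $z\ge0$ we have $z^2\le2\phi(z)$. For $z\le0$ we have $(1-e^z)^2\le2\phi(z)$ and $|z|=\phi(z)+1-e^z$. It follows that
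\begin{equation}\label{eq:phi}
|z|\le\phi(z)+\sqrt{2\phi(z)}\quad(z\in\R),\qquad (e^z-1)^2\le16\,\phi(z)\quad(z\le1).
\end{equation}
We also use $\sigma=\sigma(\eta)=\eta^{-1}\log\cosh\eta$ and $\lambda=1-\sigma$. Since $\sigma(\eta)=\int_0^1\tanh(v\eta)\,dv$, the function $\sigma$ increases from $0$ to $1$ and is $\frac12$-Lipschitz. The function $\eta\lambda=\eta-\log\cosh\eta$ is concave, increases from $0$ to $\log 2$, and exceeds $1/2$ at $\eta=1$. Hence
\begin{equation}\label{eq:lambda}
\tfrac12\min\{\eta,1\}\le\eta\lambda\le1 .
\end{equation}

\section{Three-Marginal Scaling with a Doubling Schedule}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Both the upper and the lower bounds measure progress by the \emph{gap}
\[
G=OPT-D+N\eta^{-1}\log\|\mX\|_1 ,
\]
which is unchanged when a constant is added to $\alpha$, $\beta$ or $\gamma$.

\begin{algorithm}[h]
\DontPrintSemicolon
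\caption{\textsc{Sinkhorn} with doubling for \eqref{eq:OT}.}\label{alg}
$\alpha,\beta,\gamma\leftarrow0$ and $\eta\leftarrow1/\|\mQ\|_\infty$.\;
\Repeat{$\err(\mX)\le1/(2\kappa)$}{Perform a sweep.\;}
\lIf{$\eta\ge2N\eps^{-1}\log(n^2k)$}{stop.}
$\eta\leftarrow2\eta$, and go to line 2.\;
\end{algorithm}

Consider a row scaling. Let $\va$ be the row marginal of $N\mX/\|\mX\|_1$ just before it, and let $z_i=\log(a_i/r_i)$. The \emph{progress} of the operation is
\[
\delta=-\sum_ir_iz_i=\sum_ir_i\phi(z_i).
\]
Pinsker's inequality gives $\|\va-\vr\|_1\le\sqrt{2N\delta}$. Progress is defined in the same way for columns and colors.

\begin{lemma}[Monotonicity of the gap]\label{lem:mono}
We always have $G\ge0$, and $\beta$ certifies accuracy $G$. Increasing $\eta$ does not increase $G$. A scaling operation with progress $\delta$ decreases $G$ by exactly $\delta/\eta$.
\end{lemma}
\begin{proof}
Subtracting $\eta^{-1}\log\|\mX\|_1$ from $\alpha$ makes all entries of $\mX$ at most $1$. This gives a feasible dual solution of value $OPT-G$. Next, $\eta^{-1}\log\sum_ee^{\eta x_e}$ is nonincreasing in $\eta$ for any fixed vector $x$. For the last claim, shift the potentials so that $\|\mX\|_1=N$. A row scaling then preserves $\|\mX\|_1$ and subtracts $z_i/\eta$ from $\alpha_i$, which adds $\delta/\eta$ to $D$. The other two operations are treated identically.
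\end{proof}

The next lemma extends \cite[Lemma 2.3]{CCLPR22} to $k>1$.

\begin{lemma}[Dominating a feasible solution]\label{lem:dom}
If $\mX\ge0$ and $\err(\mX)\le1/(2\kappa)$, then there is a feasible $\mY\le2\mX$.
\end{lemma}
\begin{proof}
Delete the equations for the last column and the last color from \eqref{eq:OT}. They are redundant, and the remaining system $\mA\mY=\bm f$ has full row rank.

We first bound the minors of $\mA$. A square submatrix has order at most $3n$. Suppose that it contains $p\le k-1$ color equations. These have disjoint supports, so the product of their support sizes is at most $(3n/p)^p\le\kappa$ (the product is $1$ if $p=0$). Expanding along them writes the determinant as a signed sum of at most $\kappa$ minors of a bipartite incidence matrix. Those minors lie in $\{0,\pm1\}$. So all minors of $\mA$ are at most $\kappa$ in absolute value.

By separation, $\bm f$ lies in $\{\mA\mY:0\le\mY\le2\mX\}$ if, for all $y$,
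\[
\ip{\bm f}{y}\le2\sum_e\mX_e\max\{(\mA^\top y)_e,0\}.
\]
The hyperplanes $(\mA^\top y)_e=0$ divide the space into pointed cones on which both sides are linear, so it suffices to check their extreme rays. By Cramer's rule, each ray contains a nonzero integral $y$ with $\|y\|_\infty\le\kappa$. The inequality is trivial if $\ip{\bm f}{y}\le0$. Otherwise $\ip{\bm f}{y}\ge1$, and the right side is at least $2\ip{\mA\mX}{y}\ge2\ip{\bm f}{y}-1\ge\ip{\bm f}{y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call the sweeps with a common $\eta$ a phase. At the end of a phase $\|\mX\|_1=N$, and Lemma~\ref{lem:dom} gives a feasible $\mY\le2\mX$. Every such $\mY$ satisfies
\[
\big(\ip{\mQ}{\mY}-OPT\big)+G=\frac1\eta\sum_e\mY_e\log\frac N{\mX_e}\le\frac2\eta\sum_e\mX_e\log\frac N{\mX_e}\le\frac{2N\log(n^2k)}\eta .
\]
Both terms on the left are nonnegative, which proves the claims about the output. It also shows that $G\le4N\eta^{-1}\log(n^2k)$ after each doubling. The same bound holds initially, when $G\le N\eta^{-1}(2+\log(n^2k))$.

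Let $\delta$ be the total progress of the column and color scalings of a sweep. Each of them moves $\mX$ by at most $\sqrt{2N\delta}$ in $\ell_1$, so the sweep ends with $\err(\mX)\le3\sqrt{2N\delta}$. If the phase continues, then $\delta>1/(72N\kappa^2)$. By Lemma~\ref{lem:mono}, a phase has $O(N^2\kappa^2\log n)$ sweeps. The number of phases is $O(\log(N\|\mQ\|_\infty/\eps))$.
\end{proof}

\section{Constructing Hard Instances via Chained Cycles}\label{sec:instance}

In this section we build the hard instance and prove Theorem~\ref{thm:exp}. Let $2k$ divide $n$, let $\ell=\lfloor n/(10k)\rfloor\ge\ell_0:=40^6$, and let $L\ge5\ell^k$. We have not tried to optimize constants.

\paragraph{The cycles}
Take $n/2$ base rows and $n/2$ base columns. A \emph{cell} is a triple of a base row, a base column and a color. We divide the base rows and columns into cycles $C_0,\dots,C_k$. In a cycle with $p$ rows, both rows and columns are indexed by $\Z_p$. Row $i$ has a \emph{plus cell} in column $i-1$ and a \emph{minus cell} in column $i$. Let $E$ be the set of all $n$ plus and minus cells.

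Each cell of $E$ has a label in $\{0,\dots,k\}$. A cell with label $a\ge1$ has color $a$. A cell with label $0$ has color $1$ and is called \emph{marked}. Let $\chi_e$ be the indicator of the marked cells. A row has \emph{type} $(a,a')$ if its plus cell has label $a$ and its minus cell has label $a'$. The types are as follows.
\begin{itemize}
\item For $0\le a\le k-2$, the cycle $C_a$ has $2\ell$ rows of type $(a,a+1)$ and two rows of type $(a+2,a+1)$.
\item The cycle $C_{k-1}$ has $4\ell$ rows. Rows $1,\dots,2\ell$ have type $(k-1,k)$, and the others have type $(k,k-1)$.
\item The cycle $C_k$ has rows of types $(a,a)$ with $a\ge1$, as many as are needed to give each color exactly $n/k$ cells of $E$.
\end{itemize}
The cycles $C_0,\dots,C_{k-1}$ use each color an even number of times, and at most $8\ell+2$ times. Since $n/k\ge10\ell$ is even, $C_k$ exists and has at least $\ell-1$ rows. There are at most $4\ell$ marked cells.

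\paragraph{The costs}
Replace each base row $i$ by twins $(i,u)$ and each base column $j$ by twins $(j,v)$, where $u,v\in\{\pm1\}$. The four entries over a cell $e$ have cost $-uv\chi_e$ if $e\in E$, and cost $L$ otherwise. This defines a unit instance.

Exchanging all twins simultaneously is a symmetry, so twins have equal potentials throughout any run. We therefore index potentials by base rows and columns, and write $\mX_e$ for the sum of the four entries over $e=(i,j,h)$:
\begin{equation}\label{eq:merged}
\mX_e=4\mP_e\exp\big(\eta(\alpha_i+\beta_j+\gamma_h+\sigma\chi_e)\big),\qquad
\mP_e=\begin{cases}1&e\in E,\\ e^{-\eta L}&e\notin E.\end{cases}
\end{equation}
Each base row and base column has target mass $2$. For every $\eta$, all three marginals of $\mP$ are uniform.

Put $g_0=\gamma_1+\sigma$ and $g_a=\gamma_a$ for $a\ge1$. The \emph{tilt} of a row $i$ of type $(a,a')$ is
\[
d_i=\beta_{i-1}-\beta_i+g_a-g_{a'} .
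\]
The masses of its plus and minus cells have ratio $e^{\eta d_i}$. The tilts sum to zero on $C_{k-1}$, and also on $C_k$.

\paragraph{The remaining distance}
On the columns of $C_{k-1}$, define $\tau_j=j-\ell$ for $0\le j\le2\ell$ and $\tau_{-j}=\tau_j$. Put $\tau=0$ on the other columns. Then $\sum_j\tau_j=0$, and $V:=\|\tau\|_2^2=(4\ell^3+2\ell)/3\ge\ell^3$. We will track
\[
S=1-\frac{\ip{\tau}{\beta}}{\ell^{k-1}V},
\]
which starts at $1$. To express $S$ through the tilts, put $W_i=\frac\ell2+\frac12(i-1)(2\ell-i)$ and $W_{1-i}=-W_i$ for $1\le i\le2\ell$. For these $i$ we have $\ell/2\le W_i\le\ell^2/2$. Define
\[
m_a=\frac1{2\ell}\sum_{i\in C_a}d_i\quad(0\le a\le k-2),\qquad m_{k-1}=\frac1V\sum_{i\in C_{k-1}}W_id_i .
\]
In both cases $|m_a|\le\frac1{2\ell}\sum_{i\in C_a}|d_i|$.

\begin{lemma}[Lever identity]\label{lem:lever}
For all $\beta,\gamma$ and every value of $\sigma$, we have $S=1-\sigma+\sum_{a=0}^{k-1}\ell^{-a}m_a$.
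\end{lemma}
\begin{proof}
Let $\Delta_a=g_a-g_{a+1}$, so that $\Delta_0=\sigma$. For $a\le k-2$, summing the tilts around $C_a$ gives $2\ell m_a=2\ell\Delta_a-2\Delta_{a+1}$. Hence
\[
\ell^{1-k}\Delta_{k-1}=\sigma-\sum_{a\le k-2}\ell^{-a}m_a .
\]
On $C_{k-1}$, the tilt $d_i$ is the increment of $\Delta_{k-1}\tau-\beta$ from column $i-1$ to column $i$. Since $W_j-W_{j+1}=\tau_j$, summation by parts gives $Vm_{k-1}=V\Delta_{k-1}-\ip{\tau}{\beta}$. Combining the two identities proves the lemma.
\end{proof}

We now describe an optimal solution. Set $\sigma=1$, $\gamma^*_k=0$, and $\gamma^*_a-\gamma^*_{a+1}=\ell^a$ for $1\le a<k$. The terms $g_a-g_{a'}$ then sum to zero around every cycle, so some $\beta^*$ makes all tilts vanish. We can take $\beta^*=\ell^{k-1}\tau$ on $C_{k-1}$, $\beta^*=0$ on $C_k$, and $|\beta^*_j|\le2\ell^{a+1}$ on $C_a$ for $a\le k-2$. Because the tilts vanish, there is an $\alpha^*$ such that
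\begin{equation}\label{eq:dual}
\alpha^*_i+\beta^*_j+\gamma^*_h=-\chi_e\ \text{ on }E,\qquad
\|\beta^*-\ell^{k-1}\tau\|_\infty\le2\ell^{k-1},\qquad\|\gamma^*\|_\infty\le2\ell^{k-1}.
\end{equation}
We have $|\alpha^*_i+\beta^*_j+\gamma^*_h|\le5\ell^k\le L$ on every cell, so this triple is dual feasible. Let $\mY^*$ put mass $1/2$ on each entry with $u=v$ over a cell of $E$. It is feasible and uses only tight entries. Both solutions are therefore optimal, and $OPT=-\sum_e\chi_e$.

\begin{lemma}[Certificates need small $S$]\label{lem:cert}
If $\beta$ is equal on twins and certifies accuracy $\eps$, then $2\ell|S|\le\eps$.
\end{lemma}
\begin{proof}
Let $(\alpha',\beta,\gamma')$ be the certificate, and compute the tilts from $\beta$, $\gamma'$ and $\sigma=1$. The certificate falls short of $OPT$ by the $\mY^*$-weighted sum of its slacks. In each twin of row $i$, the two entries used by $\mY^*$ have nonnegative slacks that differ by $|d_i|$. Hence $\eps\ge\sum_i|d_i|\ge2\ell|S|$, by Lemma~\ref{lem:lever}.
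\end{proof}

Only column scalings change $S$, and they change it slowly.

\begin{lemma}[Speed limit]\label{lem:speed}
Consider a column scaling with progress $\delta$. Let $\vb$ be the vector of base column sums of $n\mX/\|\mX\|_1$ before it, and let $z_j=\log(b_j/2)$. The new value $S'$ of $S$ satisfies
\[
S'-S=\frac{\ip{\tau}{z}}{\eta\,\ell^{k-1}V},\qquad
|S'-S|\le\frac1\eta\Big(\ell^{-k-1}\delta+\ell^{-k-1/2}\sqrt\delta\Big).
\]
\end{lemma}
\begin{proof}
Up to an additive constant, $\beta$ decreases by $z/\eta$. This gives the identity. Since $\delta=2\sum_j\phi(z_j)$, inequality \eqref{eq:phi} and Cauchy--Schwarz give $|\ip{\tau}{z}|\le\ell\delta/2+\sqrt{V\delta}$.
\end{proof}

This bound is weak when $\eta$ is small. In that range, however, the costs $\pm1$ over a marked cell nearly cancel, and the starting point is nearly stationary. Put $\eta_0=\ell^{-1/3}$ and $G_0=4n\ell^{1/3}\log n$.

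\begin{lemma}[Small values of $\eta$]\label{lem:hot}
In any run, as long as $\eta\le\eta_0$, we have $\|d\|_2\le17\sqrt\ell\,\eta$ and $S\ge3/4$, and every scaling operation has progress at most $16\ell\eta^4$. Whenever $\eta\ge\eta_0$, we have $G\le G_0$.
\end{lemma}
\begin{proof}
Let $\psi_\eta(x)=\eta^{-2}\phi(\eta x)=x^2\int_0^1(1-v)e^{v\eta x}\,dv$, and define
\[
F=\min_{s\in\R}\sum_e\mP_e\psi_\eta(x_e),\qquad x_e=\alpha_i+\beta_j+\gamma_h+\sigma\chi_e-s .
\]
Write $Z=\|\mP\|_1\ge n$. The best $s$ satisfies $\sum_e\mP_ee^{\eta x_e}=Z$, so $\eta^2F=Z\cdot\mathrm{KL}\big(\mP/Z\,\big\|\,\mX/\|\mX\|_1\big)$. Since $\mP$ has uniform marginals, an operation with progress $\delta$ decreases $\eta^2F$ by $Z\delta/n\ge\delta$.

Let $M=4\sqrt\ell\,\eta_0=4\ell^{1/6}$, so that $M\eta_0\le1/10$. We show by induction along the run that, while $\eta\le\eta_0$,
\begin{equation}\label{eq:F}
\sqrt F\le2\sqrt\ell\,\eta\,e^{2M\eta}\le4\sqrt\ell\,\eta\le M .
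\end{equation}
By \eqref{eq:phi}, the function $\sqrt{\psi_\eta}$ is $2$-Lipschitz on $\{x:\eta x\le1\}$. Initially, taking $s=0$ gives $\sqrt F\le\sqrt{4\ell}\cdot2\sigma\le2\sqrt\ell\,\eta$. Scaling operations preserve \eqref{eq:F}. It remains to consider an increase from $\eta$ to $\eta'\le\eta_0$.

Fix the best $s$ for $\eta$. For $e\in E$ we have $\phi(\eta x_e)\le\eta^2M^2\le1$, so \eqref{eq:phi} gives
\begin{equation}\label{eq:xe}
|x_e|\le3\sqrt{\psi_\eta(x_e)}\le3M .
\end{equation}
For $e\notin E$ we have $x_e\le L$. Otherwise the term of $e$ in $F$ would be at least
\[
\eta^{-2}e^{-\eta L}\phi(\eta L)=\eta^{-2}\int_0^{\eta L}ve^{-v}\,dv\ge\tfrac14\min\{L^2,\eta^{-2}\}\ge\tfrac14\ell^{2/3}>M^2 .
\]
Now replace $\eta$ by $\eta'$ in $\mP$ and $\psi$, keeping $x$ fixed. The integral formula gives $\psi_{\eta'}(x)\le e^{(\eta'-\eta)\max\{x,0\}}\psi_\eta(x)$. So the terms outside $E$ do not grow, and those in $E$ grow by a factor at most $e^{3M(\eta'-\eta)}$. Next replace $\sigma(\eta)$ by $\sigma(\eta')$. This moves at most $4\ell$ coordinates $x_e$, each by at most $(\eta'-\eta)/2$, and they stay in the range $\eta'x_e\le1$. By the triangle inequality in $\ell_2$, the new value $F'$ satisfies
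\[
\sqrt{F'}\le e^{2M(\eta'-\eta)}\sqrt F+2\sqrt\ell\,(\eta'-\eta).
\]
This proves \eqref{eq:F}.

The bound on progress follows from $\delta\le\eta^2F$. Each tilt is the difference of the two values $x_e$ on $E$ in its row, so \eqref{eq:xe} gives $\|d\|_2\le3\sqrt{2F}\le17\sqrt\ell\,\eta$. Each of $C_0,\dots,C_{k-1}$ has at most $4\ell$ rows, so $|m_a|\le17\eta$. Lemma~\ref{lem:lever} then gives $S\ge1-35\eta\ge3/4$.

For the last claim we may assume that the run passes through $\eta=\eta_0$, by splitting an increase in two or adding one at the start. At that moment, subtract the best $s$ from $\alpha$. Then
\[
OPT-D=-\sum_{e\in E}(x_e+\lambda\chi_e)\le3Mn\le n/\eta_0,\qquad \|\mX\|_1=4Z\le n^3 .
\]
Hence $G\le G_0$, and this persists by Lemma~\ref{lem:mono}.
\end{proof}

These lemmas already show that the first bit of accuracy is expensive.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
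Take $L=5\ell^k$, and consider a run with $T\le\ell^{2k}/(n\log n)$ operations. We have $S\ge3/4$ until the first operation with $\eta>\eta_0$. From then on, the quantities $\delta/\eta$ sum to at most $G_0$. By Lemma~\ref{lem:speed} and Cauchy--Schwarz, $S$ changes afterwards by at most
\[
\ell^{-k-1}G_0+\ell^{-k-1/2}\sqrt{TG_0/\eta_0}\le80k\,\ell^{1/3-k}\log(20k\ell)+2\ell^{-1/6}\le\tfrac14,
\]
where we used $n\le20k\ell$. Thus $S\ge1/2$, and Lemma~\ref{lem:cert} shows that accuracy $1$ is not certified.

For the second claim, take $n=10k\ell_0$ and split each color into $n/k$ copies with the same costs and target mass $1$. This changes neither $OPT$ nor, up to additive constants, the potentials in any run. A certificate for the new instance gives one for the old instance, by taking the largest potential among the copies of each color. Finally, $\ell_0^k=2^{\Theta(n)}$.
\end{proof}

\section{Bounding the Rate of Every Schedule}\label{sec:rate}

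In this section we prove Theorem~\ref{thm:lower}. Now $k$ is fixed, so $n=\Theta(\ell)$. Implicit constants depend only on $k$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in $\eps\le1/n$, the schedule and the sweep. We use the instance of Section~\ref{sec:instance}, and put
\[
L=\eps^{-(2k+6)},\qquad T=\Big\lfloor\tfrac1{80}\ell^{2k}\log(1/\eps)\Big\rfloor\le\eps^{-2k-1},\qquad\eta_*=L^{-1/2},\qquad\nu=L^{-2}.
\]

Fix a schedule. Unless stated otherwise, $\mX$, $d$, $S$ and $G$ refer to the moment just after the row scaling of a sweep, and $\vb$ is the vector of base column sums of $\mX$. Put $\theta_i=\tanh(\eta d_i/2)$. Let $\mX^\circ$ be the array with mass $1+\theta_i$ on the plus cell of row $i$, mass $1-\theta_i$ on its minus cell, and no mass outside $E$. Its row sums are correct. Its column sums $\vb^\circ$ and its color sums have the following errors:
\begin{align}
b^\circ_j-2&=\theta_{j+1}-\theta_j,\label{eq:col}\\
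\text{total excess of colors }1,\dots,a\ &=\sum_{i\text{ of type }(a,a+1)}\theta_i-\sum_{i\text{ of type }(a+1,a)}\theta_i\qquad(1\le a<k).\label{eq:color}
\end{align}

\begin{lemma}[Cells outside $E$ are negligible]\label{lem:off}
In each of the first $T$ sweeps with $\eta>\eta_*$, we have $\|\mX-\mX^\circ\|_1\le2\nu$ and $|b_j/b^\circ_j-1|\le\nu$ for all $j$. If moreover $\eta>\eta_0$, then
\begin{equation}\label{eq:G}
G\le\sum_i|d_i|+O(\ell^{4/3}\log\ell)\,\lambda .
\end{equation}
\end{lemma}
\begin{proof}
The column and color scalings of a sweep act on arrays of mass $n$. By \eqref{eq:phi}, one with progress $\delta$ changes each potential by at most $(\delta+\sqrt{2\delta})/\eta$. This is at most $n^2$, because $\delta\le16\ell\eta^4$ when $\eta\le\eta_0$, and $\delta\le\eta G_0$ otherwise. So $\|\beta\|_\infty,\|\gamma\|_\infty\le n^2T$. All rows of $\mP$ have the same sum, so after a row scaling the entries of $\alpha$ differ by at most $4n^2T+1$. The values $\alpha_i+\beta_j+\gamma_h+\sigma\chi_e$ therefore differ by at most $8n^2T+2\le L/2$.

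By \eqref{eq:merged}, the total mass outside $E$ is at most
\[
n^3e^{-\sqrt L/2}\min_{e\in E}\mX_e\le\nu\min_{e\in E}\mX_e\le\nu .
\]
If row $i$ has mass $\nu_i$ outside $E$, then its plus and minus cells have masses $(1\pm\theta_i)(1-\nu_i/2)$. This proves the first two claims.

In each row, one cell of $E$ has mass at least $1/2$, and the other has mass at least $e^{-\eta|d_i|}/2$. Hence
\[
OPT-D\le\eta^{-1}\sum_{e\in E}\log(4/\mX_e)\le\sum_i|d_i|+\eta^{-1}n\log8 .
\]
Now \eqref{eq:G} follows, because $\|\mX\|_1=n$ and $1/\eta\le2\ell^{1/3}\lambda$ by \eqref{eq:lambda}.
\end{proof}

We combine the remaining distance and the gap in the function
\[
\Psi=S-\omega G,\qquad\omega=\begin{cases}\ell^{-3/2}&k\ge2,\\ \ell/(2V)&k=1.\end{cases}
\]
In the next two lemmas, primes denote values in the following sweep, and $\delta$ is the total progress of the column and color scalings of the current sweep. Lemma~\ref{lem:mono} gives
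\begin{equation}\label{eq:Psi}
\Psi'-\Psi\ge S'-S+\omega\delta/\eta .
\end{equation}

\begin{lemma}[Slow decrease, several colors]\label{lem:many}
Let $k\ge2$. Each of the first $T$ sweeps with $\eta>\eta_0$ satisfies $\Psi'\ge\min\{\Psi,(1-2\ell^{-2k})\Psi\}$.
\end{lemma}
\begin{proof}
Put $\xi=\ell^{2-k-1/12}\eta\lambda$. By \eqref{eq:lambda}, we have $\xi\ge\frac12\ell^{2-k-5/12}\ge\ell\nu$. Also $\xi=o(\eta\lambda)=o(1)$.

First suppose that $\sqrt{n\delta}>\xi$. Lemma~\ref{lem:speed} gives
\[
|S'-S|\le\frac\delta\eta\Big(\ell^{-k-1}+\frac{\ell^{-k-1/2}\sqrt n}{\xi}\Big)=\frac\delta\eta\cdot O(\ell^{-19/12})\le\frac{\omega\delta}\eta ,
\]
so $\Psi'\ge\Psi$ by \eqref{eq:Psi}.

From now on suppose that $\sqrt{n\delta}\le\xi$. By Pinsker's inequality, $\mX$ has column error $O(\xi)$. The column scaling moves $\mX$ by $O(\xi)$ in $\ell_1$ and leaves a color error $O(\xi)$, so $\mX$ has color error $O(\xi)$ as well. Thus $\err(\mX^\circ)=O(\xi)$.

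\emph{Only $C_0$ can have large tilts.} By \eqref{eq:col}, the values $\theta_i$ on any one cycle differ by $O(\xi)$. On $C_{k-1}$ and $C_k$ the tilts sum to zero, so $\theta_i=O(\xi)$ there. For $1\le a\le k-2$, the first sum in \eqref{eq:color} runs over $2\ell$ rows of $C_a$ and the second has two terms. So $|\theta_i|\le1/\ell+O(\xi)$ on $C_a$. Hence every row outside $C_0$ has $|d_i|\le1/\eta\le2\ell^{1/3}\lambda$. Lemma~\ref{lem:lever} and \eqref{eq:G} now give
\begin{equation}\label{eq:quiet}
\Psi\ge(1-o(1))\lambda+m_0-\omega\sum_{i\in C_0}|d_i| .
\end{equation}

\emph{The imbalance on $C_0$ determines the change in $S$.} The marked cells are the plus cells of the $2\ell$ rows of type $(0,1)$. Let $\bar\theta$ be the mean of $\theta_i$ over these rows. Pairing the marginal errors of $\mX^\circ$ with the dual solution \eqref{eq:dual} gives
\[
-2\ell\bar\theta=\sum_{e\in E}(\mX^\circ_e-1)(\alpha^*_i+\beta^*_j+\gamma^*_h)=\ell^{k-1}\ip{\tau}{\vb^\circ-2\cdot\vone}+O(\ell^{k-1}\xi).
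\]
In Lemma~\ref{lem:speed} we have $z_j=(b_j-2)/2-\phi(z_j)$. Since $\ell\delta\le\xi^2\le\xi$ and $\ell\nu\le\xi$,
\[
\ip{\tau}{z}=\tfrac12\ip{\tau}{\vb^\circ-2\cdot\vone}+O(\ell\nu+\ell\delta)=-\ell^{2-k}\bar\theta+O(\xi).
\]
Therefore
\begin{equation}\label{eq:drift}
S'-S=\frac{\ell^{3-2k}}V\Big(-\frac{\bar\theta}\eta+o(\lambda)\Big).
\end{equation}

If $\bar\theta\le-\eta\lambda/20$, then $S'\ge S$, and so $\Psi'\ge\Psi$. Otherwise every row of $C_0$ has $\theta_i\ge-\eta\lambda/16$. Since $\eta\lambda\le 1$, this implies $d_i\ge-\lambda/7$. Let
\[
B=\frac1{2\ell}\sum_{i\in C_0}\max\{d_i,0\}.
\]
Then $m_0\ge B-\lambda/6$ and $\sum_{i\in C_0}|d_i|\le2\ell(B+\lambda)$, so \eqref{eq:quiet} gives $\Psi\ge(B+\lambda)/2$. On the other hand, $\theta_i\le\eta\max\{d_i,0\}/2$ gives $\bar\theta/\eta\le B/2$. By \eqref{eq:drift},
\[
S'-S\ge-\ell^{-2k}(B+\lambda)\ge-2\ell^{-2k}\Psi ,
\]
and \eqref{eq:Psi} completes the proof.
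\end{proof}

With one color, the marked cells and $\tau$ lie on the same cycle, and the argument above does not apply. We use a maximum principle for the tilts in its place.

\begin{lemma}[Slow decrease, one color]\label{lem:one}
Let $k=1$. Each of the first $T$ sweeps with $\eta>\eta_0$ and $\Psi\ge\eps$ satisfies $\Psi'\ge(1-20\ell^{-2})\Psi$.
\end{lemma}
\begin{proof}
The instance is invariant under rotating $C_1$, so the tilts on $C_1$ vanish. It is also invariant under the reflection of $C_0$ that sends column $j$ to $-j$ and row $i$ to $1-i$. So $d_{1-i}=-d_i$ on $C_0$. We claim that in each of the first $T$ sweeps with $\eta>\eta_*$,
\begin{equation}\label{eq:max}
-\eps^2\le d_i\le2\qquad(1\le i\le2\ell).
\end{equation}

As before, we may assume that the run passes through $\eta=\eta_*=\eps^4$. At the last such moment, $|d_i|\le\eps^3$ by Lemma~\ref{lem:hot}. Each later increase of $\eta$ adds the increment of $\sigma$ to $d_1,\dots,d_{2\ell}$. These increments are nonnegative and sum to at most $1$.

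A column scaling replaces $d_i$ by $d_i+\eta^{-1}\log(b_i/b_{i-1})$. By Lemma~\ref{lem:off}, this is within $3\nu/\eta_*$ of
\[
\hat d_i=d_i+\frac1\eta\log\frac{b^\circ_i}{b^\circ_{i-1}}=\frac1\eta\log\frac{p_{i-1}}{1-p_i},\qquad\text{where } p_j=\frac{1+\theta_{j+1}}{2+\theta_{j+1}-\theta_j}.
\]
The number $p_j$ increases with both $\theta_j$ and $\theta_{j+1}$, and it equals $(1+\theta)/2$ when both equal $\theta$. The reflection gives $p_0=p_{2\ell}=1/2$. Suppose that $d_1,\dots,d_{2\ell}$ lie in an interval $I$ containing $0$. Then $\eta^{-1}\log\frac{p_j}{1-p_j}\in I$ for $0\le j\le2\ell$. Each $\hat d_i$ lies between two of these values, so it also lies in $I$. The accumulated error is at most $3T\nu/\eta_*\le\eps^3$, which proves \eqref{eq:max}.

Now let $\eta>\eta_0$. Lemma~\ref{lem:lever} and \eqref{eq:G} give
\[
\Psi\ge(1-o(1))\lambda+\frac1V\sum_{i=1}^{2\ell}\big(2W_id_i-\ell|d_i|\big)\ge\frac\lambda2-4\eps^2 ,
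\]
where we used $\ell\le2W_i\le\ell^2$ and \eqref{eq:max}. Since $\Psi\ge\eps\ge4\eps^2$, we get $\lambda\le4\Psi$.

By \eqref{eq:max} and \eqref{eq:lambda}, we have $\theta_i\le\min\{\eta,1\}\le2\eta\lambda$ for $1\le i\le2\ell$. Summing \eqref{eq:col} by parts gives $\ip{\tau}{\vb^\circ-2\cdot\vone}=-2\sum_{i=1}^{2\ell}\theta_i$. Using $z_j=(b_j-2)/2-\phi(z_j)$ again,
\[
\ip{\tau}{z}\ge-\sum_{i=1}^{2\ell}\theta_i-\ell\nu-\frac{\ell\delta}2\ge-5\ell\eta\lambda-\frac{\ell\delta}2 .
\]
Thus $S'-S\ge-5\ell^{-2}\lambda-\omega\delta/\eta$, and \eqref{eq:Psi} gives $\Psi'-\Psi\ge-20\ell^{-2}\Psi$.
\end{proof}

\begin{corollary}[Remaining distance]\label{cor:S}
At all times during the first $T$ sweeps, $S\ge\sqrt\eps/2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:hot}, we have $S\ge3/4$ until the column scaling of the first sweep with $\eta>\eta_0$. In that sweep, $\Psi\ge3/4-\omega G_0\ge1/2$. Lemmas~\ref{lem:many} and~\ref{lem:one} show by induction that, from there up to sweep $T+1$,
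\[
\Psi\ge\tfrac12(1-20\ell^{-2k})^T\ge\tfrac12\exp(-40T\ell^{-2k})\ge\tfrac12\sqrt\eps\ge\eps .
\]
Finally, $S\ge\Psi$ because $G\ge0$, and $S$ changes only once per sweep.
\end{proof}

This is enough for part (a) of Theorem~\ref{thm:lower}. For part (b) we add a perturbation that $\mX$ can only detect when $\eta$ is of order $1/\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a base row $i_0$ of $C_k$. Add $-2\eps uv$ to the cost of every entry $((i_0,u),(j,v),h)$. This multiplies row $i_0$ in \eqref{eq:merged} by $\cosh(2\eta\eps)$, and the row scaling that opens each sweep cancels the factor. So $\beta$, $\gamma$ and the cell masses after each operation are unchanged, and Corollary~\ref{cor:S} still holds. After lowering $\alpha^*_{i_0}$ by $2\eps$, the dual solution is still feasible and tight on the support of $\mY^*$. Both remain optimal, and the proof of Lemma~\ref{lem:cert} is unaffected. Since $2\ell S\ge\ell\sqrt\eps>\eps$ and $T=\Omega(n^{2k}\log(1/\eps))$, part (a) follows.

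For (b), let $\mX$ be the array after any operation of the first $T$ sweeps. Suppose that $\|\mX-\mY\|_1\le1/4$ for a feasible $\mY$ of cost at most $OPT+\eps$. The $\mY$-weighted sum of the slacks of the optimal dual solution is at most $\eps$.

The entries with $u\ne v$ in the twins of $i_0$ have slack at least $4\eps$. So they carry mass at most $1/4$ in $\mY$, and at most $1/2$ in $\mX$. In $\mX$ they hold a fraction $1/(1+e^{4\eta\eps})$ of the mass of these two rows, which is at least $7/4$. Hence $e^{4\eta\eps}\ge5/2$, and $1/\eta\le5\eps$.

Entries outside $E$ have slack at least $L/2$, so they carry mass $O(1/L)$ in $\mY$. Let $y_i$ be half the difference between the masses of $\mY$ on the plus and minus cells of row $i$. The array with masses $1\pm y_i$ on $E$ is within $O(1/L)$ of the cell masses of $\mY$ in $\ell_1$. Identities \eqref{eq:col} and \eqref{eq:color} apply to it, with $y$ in place of $\theta$. The first shows that the $y_i$ on each cycle differ by $O(1/L)$. The second, applied for $a=k-1,\dots,1$ in turn, then gives $y_i=O(\ell^k/L)=o(1)$ on $C_{k-2},\dots,C_0$.

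On $C_{k-1}$ the tilts of $\mX$ sum to zero. A row with $d_i\ge0$ has $y_i\ge-1/8$, and a row with $d_i\le0$ has $y_i\le1/8$. So $|y_i|\le1/8+o(1)$ on all of $C_{k-1}$. It follows that $\mX_e\in[1/2,3/2]$ for all plus and minus cells of $C_0,\dots,C_{k-1}$, and so $|d_i|\le\eta^{-1}\log3$ on these cycles. Since $\lambda\le1/\eta$, Lemma~\ref{lem:lever} gives $S=O(1/\eta)=O(\eps)$. This contradicts Corollary~\ref{cor:S} for large $n$.
\end{proof}

Finally, \textsc{ExpSinkhorn} chooses its operations by testing the marginals, so we check that it is covered by the theorem.

\begin{corollary}[Tightness for \textsc{ExpSinkhorn}]
On the instance of Theorem~\ref{thm:lower} with $k=1$, Algorithm~1 of \cite{CCLPR22} performs $\Omega(n^2\log(n\|\mQ\|_\infty/\eps))$ scaling operations.
\end{corollary}
\begin{proof}
On a unit instance, that algorithm scales the rows if their $\ell_1$ error exceeds $1/2$. Otherwise it scales the columns if their error exceeds $1/2$, and otherwise it doubles $\eta$. It starts from constant potentials for which all entries are at most $n^{-10}$, so its first operation is a row scaling.

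Before a doubling, every row sum is at most $5/4$, because twins have equal sums. In the twins of the rows of $C_1$ other than $i_0$, the entries come in equal pairs. Doubling squares the entries, so these row sums drop to at most $25/32$. Hence every phase starts with a row scaling, after which the operations alternate. A row scaling at the end of a phase has no effect on later values of $\beta$. Up to an additive constant, $\beta$ is therefore produced by a schedule with one sweep per column scaling.

By \cite[Lemmas 2.1 and 2.4]{CCLPR22}, the potentials are dual feasible and satisfy $OPT-D\le2\eta^{-1}n\log n$ at the end of each phase. This is at most $\eps$ in the last phase. Theorem~\ref{thm:lower}(a) now applies, and $\log(n\|\mQ\|_\infty/\eps)=O(\log(1/\eps))$ on this instance.
\end{proof}

\end{document}
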